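# An exact criterion for stable uniform consistency in the sparse Bradley–Terry model with arbitrary merits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum likelihood estimator (MLE) in the Bradley–Terry model when subjects $i$ and $j$ are compared $\mathrm{Bin}(T,\alpha_i\alpha_j)$ times, independently over pairs, with $T$ fixed. This design includes the Erdős–Rényi design at every sparsity level. The merits and the activities $\alpha_i\in(0,1]$ are arbitrary. We define three explicit quantities, which measure individual noise, the resistance of the merit scale and an accumulated bias. The MLE is uniformly consistent at all merit sequences within a factor two of a given one if and only if the three quantities tend to zero. In that case they give the exact order of the uniform error, and every contrast is asymptotically normal about a nonrandom center.

## 1. Introduction

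Can one rating list place beginners and champions on a common scale, when each player meets few opponents and most meetings are mismatches? If it can, how large is the worst error on the list? We consider these questions in the model of Bradley and Terry (1952). Subjects $0,\dots,n-1$ have merits $u_i>0$, and

$$P(i\text{ defeats }j)=\frac{u_i}{u_i+u_j}.\tag{1.1}$$

The spread of the merits is usually summarized by $M_n=\max_{i,j}u_i/u_j$.

Simons and Yao (1999) proved uniform consistency of the MLE when all pairs are compared. Han, Ye, Tan and Chen (2020) treated the Erdős–Rényi design with comparison probability $p_n$. Their Theorem 2.1 bounds the uniform error by

$$O_p\left(M_n^2\,\frac{\log n}{\log(np_n)}\sqrt{\frac{\log n}{np_n}}\right),\tag{1.2}$$

provided this rate tends to zero. For bounded $M_n$, Chen, Gao and Zhang (2022a), building on Chen, Fan, Ma and Wang (2019), obtained the rate $\sqrt{\log n/(np_n)}$ when $np_n\ge C\log n$. Gao, Shen and Zhang (2023) proved asymptotic normality for bounded $M_n$ when $np_n$ exceeds a power of $\log n$.

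Recent work covers general comparison graphs. Han, Luo and Xu (2026) prove uniform consistency when $M_n$ is bounded and the spectral gap $\Lambda$ of the graph Laplacian grows faster than $(\log n)^2$. Yang and Ma (2026) obtain the rate $M_n(\log n)^{3/2}/\sqrt\Lambda$ when $\Lambda\ge CM_n^2\log n$. Bong and Rinaldo (2022) and Chen (2023) give sufficient conditions in terms of the Fisher information. These results do not determine the uniform error for a given collection of widely spread merits. As Chen, Gao and Zhang (2022b) stressed in their study of full ranking, the informative comparisons are then those between subjects of similar merit.

We give a necessary and sufficient condition, and the exact order of the error, for arbitrary merits and any design whose comparison probabilities have product form. Necessity refers to consistency that survives changing each merit by a factor of at most two. We show by example that this qualification cannot be dropped. In the Erdős–Rényi design the result contains (1.2) and reaches far beyond it. For instance, with evenly spaced log-merits and $np_n\gg(\log n)^2$, the exact condition is $\log M_n=o(\sqrt{np_n})$. The bounds stated above in terms of $M_n$ require at least $M_n=o(\sqrt{np_n})$.

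Section 2 states the results and Section 3 works out examples. Section 4 discusses what remains open. The proofs are in the appendices.

## 2. Main results

Give subject $i$ an activity $\alpha_i\in(0,1]$. The numbers of comparisons $t_{ij}=t_{ji}\sim\mathrm{Bin}(T,\alpha_i\alpha_j)$, $i<j$, are independent, and $T$ is fixed. Given these numbers, the outcomes are independent and follow (1.1). Merits and activities may depend on $n$ in any way. The Erdős–Rényi design of Han et al. (2020) is the case $\alpha_i=\sqrt{p_n}$.

Put $\theta_i=\log u_i$ and $\sigma(x)=1/(1+e^{-x})$. If $a_i$ is the number of wins of subject $i$, the likelihood equations are

$$a_i=\sum_{j\ne i}t_{ij}\sigma(\hat\theta_i-\hat\theta_j),\qquad i=0,\dots,n-1.\tag{2.1}$$

The MLE exists and is unique up to a common shift exactly when the directed graph of wins is strongly connected (Ford (1957)). Write $\operatorname{osc}x=\max_ix_i-\min_ix_i$ and

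$$\mathcal E_n=\operatorname{osc}(\hat\theta-\theta),$$

with $\mathcal E_n=\infty$ if there is no unique MLE. *Uniform consistency* means $\mathcal E_n\to0$ in probability. Under the normalization $\hat u_0=u_0$, the errors $\mathcal E_n$ and $\max_i|\hat u_i/u_i-1|$ agree up to constant factors whenever either is small.

Our results are expressed through the profile

$$D(x)=\sum_j\alpha_je^{-|x-\theta_j|}.$$

Let $d_i=\alpha_iD(\theta_i)$, with ordered values $d_{(1)}\le\dots\le d_{(n)}$, and define

$$\lambda_n=\max_{1\le k\le n}\sqrt{\frac{\log(k+1)}{d_{(k)}}},\qquad S_n=\int_{\min\theta}^{\max\theta}\frac{dx}{D(x)^2},\qquad B_n=\sum_i\frac1{D(\theta_i)^2}.\tag{2.2}$$

Set $\gamma_n=\lambda_n+\sqrt{S_n}$.

The Fisher information $V$ for $\theta$ is the graph Laplacian with weights $T\alpha_i\alpha_j\sigma'(\theta_i-\theta_j)$. For $z\perp\mathbf 1$ put $\|z\|_*^2=z^\top V^\dagger z$, where $\dagger$ denotes the pseudoinverse. Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $T$.

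**Lemma 1.** *For $z\perp\mathbf 1$ and $Z(x)=\sum_{\theta_i<x}z_i$,*

$$\|z\|_*^2\asymp\sum_i\frac{z_i^2}{d_i}+\int\frac{Z(x)^2}{D(x)^2}\,dx.$$

**Remark 1.** Thus $1/d_i$ is the variance attached to subject $i$ alone, and $\lambda_n$ is the size of the largest such individual error. The integral $S_n$ is the additional variance incurred in passing from the bottom of the scale to the top. The quantity $B_n$ will measure bias.

### 2.1. Uniform consistency

Call an estimator *stably consistent* at a merit sequence $u$ if it is uniformly consistent under every merit sequence $u'$ with $1/2\le u_i'/u_i\le2$ for all $i$. Write $X_n\asymp_p x_n$ if both $X_n/x_n$ and $x_n/X_n$ are $O_p(1)$.

**Theorem 2.1.** *The MLE is stably consistent at $u$ if and only if*

$$\gamma_n+B_n\to0.\tag{2.3}$$

*More precisely:*

*(i) Under (2.3), the MLE exists with probability tending to one, and*

$$\mathcal E_n\asymp_p\lambda_n+\sqrt{S_n}+B_n.$$

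*(ii) If $\gamma_n\to0$ and $B_n\not\to0$, the MLE is not uniformly consistent at $u$ itself.*

*(iii) If $\gamma_n\not\to0$, no estimator is stably consistent at $u$.*

**Remark 2.** The proof of (1.2) follows chains of subjects through the observed graph and loses accuracy at each link. The electrical arguments of Chen (2023) and Han, Luo and Xu (2026) also work in the observed graph. We instead average over the design.

We divide the possible comparisons into two independent halves, each of which makes the likelihood strongly concave near the truth with high probability. Given either half, the estimator concentrates about its conditional mean. The two conditional means are independent and close to each other, so both are close to a nonrandom vector. That vector solves an equation on a complete weighted graph, where we can bound it from above and from below.

The first corollary improves (1.2) under the condition that Han et al. (2020) use for mere existence of the MLE. The second treats unequal activities.

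**Corollary 1.** *In the Erdős–Rényi design, if $M_n\log n/(np_n)\to0$, then $\mathcal E_n=O_p(\sqrt{M_n\log n/(np_n)})$.*

**Corollary 2.** *Suppose $M_n$ is bounded, so that $d_i$ is of order $\alpha_i\sum_j\alpha_j$. Then the MLE is stably consistent if and only if $\lambda_n\to0$, and in that case $\mathcal E_n\asymp_p\lambda_n$.*

Corollary 2 allows a few subjects to have expected numbers of comparisons that diverge arbitrarily slowly. A spectral gap of order at least $\log n$ excludes this.

### 2.2. Asymptotic normality

**Theorem 2.2.** *Under (2.3) there are nonrandom vectors $b=b^{(n)}$ with $\operatorname{osc}(\hat\theta-\theta-b)=O_p(\gamma_n)$ such that, for every sequence of nonzero nonrandom vectors $z\perp\mathbf 1$,*

$$\frac{z^\top(\hat\theta-\theta-b)}{\|z\|_*}\Longrightarrow N(0,1).\tag{2.4}$$

*For all large $n$ and all $i,j$,*

$$|b_i-b_j|\le C(B_n+S_n+d_i^{-1}+d_j^{-1}),\qquad\operatorname{osc}(\theta+b)-\operatorname{osc}\theta\ge cB_n-C\gamma_n^2.\tag{2.5}$$

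**Corollary 3.** *In the Erdős–Rényi design with $np_n/(M_n^2+M_n\log n)\to\infty$, the limit (2.4) holds without $b$ for every sequence of contrasts of the form $\theta_i-\theta_j$.*

**Remark 3.** By (2.5), when $B_n\gg\gamma_n$ the MLE overestimates $\log M_n$ by an amount of order $B_n$. This is an incidental-parameter bias in the sense of Neyman and Scott (1948), accumulated along the merit scale.

## 3. Examples

We use the Erdős–Rényi design, so $D=\sqrt{p_n}\,N$ with $N(x)=\sum_je^{-|x-\theta_j|}$.

### 3.1. Evenly spaced log-merits

Let $\theta_i=i\log M_n/(n-1)$ and $\ell_n=1+\log M_n$. If $\ell_n>n$, the $d_i$ are bounded and (2.3) fails. Otherwise $N\asymp n/\ell_n$ on the range of $\theta$, so

$$\lambda_n^2\asymp\frac{\ell_n\log n}{np_n},\qquad B_n\asymp\frac{\ell_n^2}{np_n},\qquad S_n\le\frac{C\ell_n^3}{n^2p_n}.$$

When $B_n\le1$ we have $S_n\le C\lambda_n^2$. Hence the MLE is stably consistent exactly when $np_n\gg\ell_n(\ell_n+\log n)$, and then

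$$\mathcal E_n\asymp_p\sqrt{\frac{\ell_n\log n}{np_n}}+\frac{\ell_n^2}{np_n}.$$

The choice $np_n=(\log n)^4$, $\ell_n=(\log n)^{5/2}$ falls under Theorem 2.1(ii).

### 3.2. Log-normal merits

Let $\theta_i=s\Phi^{-1}\{(i+1)/(n+1)\}$, where $\Phi$ is the standard normal distribution function and $s>0$ is fixed. Constants here depend on $s$. Since $n^{-1}\sum_ie^{|\theta_i|}$ is bounded, $N(x)\asymp ne^{-|x|}$. The $k$th largest $|\theta_i|$ is $s\sqrt{2\log(n/k)}+O(1)$. With $a=\sqrt{2\log n}$,

$$a-2a^{-1}\log k\le\sqrt{2\log(n/k)}\le a-a^{-1}\log k.$$

Therefore $\lambda_n^2\asymp ae^{sa}/(np_n)$, while $B_n+S_n\le Ce^{sa}/(np_n)$ and $M_n\asymp e^{2sa}$. The MLE is stably consistent exactly when $np_n\gg\sqrt{M_n\log n}$, and then $\mathcal E_n\asymp_p(M_n\log n)^{1/4}/\sqrt{np_n}$.

### 3.3. Two groups

Give half the subjects merit $M_n^{1/2}$ and half merit $M_n^{-1/2}$, with $M_n\ge2$. Between the groups $N(x)=nM_n^{-1/2}\cosh x$, so $S_n\asymp M_n/(n^2p_n)$. Also $\lambda_n^2\asymp\log n/(np_n)$ and $B_n\asymp1/(np_n)$. The criterion is $np_n\gg\log n+M_n/n$.

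### 3.4. Consistency without stability

Take $T=1$, $p_n=m^{-1/2}$ and two groups of $m$ subjects with merits $m^{\pm3/5}$. Add a subject $0$ of merit $1$. Then $d_0\to0$, so (2.3) fails. Nevertheless the MLE is uniformly consistent at these particular merits.

Indeed, the MLE computed without subject $0$ is uniformly consistent by Section 3.3. With probability tending to one, subject $0$ plays $(1+o(1))\sqrt m$ games against each group and the favorite wins all of them. The full MLE then exists. At the reduced MLE, extended by $\theta_0$, these games contribute $o_p(1)$ to the negative log-likelihood. At the full MLE, therefore, their contribution is $o_p(1)$, and the contribution of the other games is within $o_p(1)$ of its minimum.

Convexity, together with Lemma 1 and Lemma 2 below for the two groups, now gives $\max_{j\ne0}|\hat\theta_j-\theta_j|=o_p(1)$ after a shift. Equation (2.1) for subject $0$ equates the fitted numbers of upsets against the two groups. It reads $e^{\hat\theta_0}=(1+o_p(1))e^{-\hat\theta_0}$, so $\hat\theta_0=o_p(1)$.

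## 4. Discussion

For designs of product form, the three quantities in (2.2) decide stable consistency of the MLE and give the order of its error whenever (2.3) holds. The examples show that each of them can be the binding one. The condition $\gamma_n\to0$ is needed by every estimator, whereas we have shown $B_n\to0$ to be necessary only for the MLE. We do not know whether a bias-corrected estimator is stably consistent whenever $\gamma_n\to0$.

## Appendix A: Proof of Lemma 1

Let $V_0$ be the Laplacian with weights $k_{ij}=\alpha_i\alpha_je^{-|\theta_i-\theta_j|}$. Since $e^{-|x|}/4\le\sigma'(x)\le e^{-|x|}$, we have $TV_0/4\preceq V\preceq TV_0$. Let $V_0f=z$ and put

$$\bar f(x)=D(x)^{-1}\sum_j\alpha_jf_je^{-|x-\theta_j|}.$$

Then $z_i=d_i\{f_i-\bar f(\theta_i)\}$. Differentiating away from the points $\theta_j$ gives

$$D(x)^2\bar f'(x)=2\sum_{\theta_i<x<\theta_j}k_{ij}(f_j-f_i)=-2Z(x).$$

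Summation by parts yields

$$z^\top V_0^\dagger z=\sum_i\frac{z_i^2}{d_i}+\sum_iz_i\bar f(\theta_i)=\sum_i\frac{z_i^2}{d_i}+2\int\frac{Z^2}{D^2}.\qquad\square$$

## Appendix B: Proof of uniform consistency

We drop the subscript $n$. For a vector $x$ write $x_{ij}=x_i-x_j=\nabla_{ij}^\top x$. Keep $k_{ij}$ from Appendix A and set

$$w_{ij}=\sigma'(\theta_{ij}),\qquad s_i=\int_{\min\theta}^{\theta_i}D^{-2},\qquad r_{ij}=\frac1{d_i}+\frac1{d_j}+|s_{ij}|,\qquad\rho=S+\frac1{d_{(1)}}.$$

By Lemma 1 and the definitions,

$$\|\nabla_{ij}\|_*^2\asymp r_{ij}\quad(i\ne j),\qquad\rho/2\le\max_{i\ne j}r_{ij}\le2\rho,\qquad\rho\le C\gamma^2.$$

We often use that $\log\sigma'$ is 1-Lipschitz. We also use the maximum principle: if $H$ is a connected weighted Laplacian, then $H^\dagger\nabla_{ij}$ is largest at $i$ and smallest at $j$.

Give each pair $i<j$ a set of $T$ independent *slots*. A slot $e$ is played with probability $\pi_e=\alpha_i\alpha_j$. Its state is one of "unplayed", "won by $i$" and "won by $j$". Let $m_e$ indicate that it is played, and put

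$$\xi_e=m_e\{1(i\text{ wins})-\sigma(\theta_e)\},\qquad c_e=\pi_ew_e=E\xi_e^2.$$

Here $\theta_e,w_e,r_e,\nabla_e$ and similar symbols refer to the pair of $e$. The score $\zeta=\sum_e\xi_e\nabla_e$ has mean zero and covariance $V=\sum_ec_e\nabla_e\nabla_e^\top$.

We first state the lemmas, then prove the theorem, and then prove the lemmas. Lemmas 2–5 and 7 assume $\gamma\to0$ and concern all large $n$.

**Lemma 2.** *There is a nonrandom partition of the slots into $E_1,E_2$ such that, with probability tending to one,*

$$L^a:=\sum_{e\in E_a}m_ew_e\nabla_e\nabla_e^\top\succeq V/5,\qquad a=1,2.$$

**Lemma 3.** *If a random vector $X$ satisfies*

$$\|X_{ij}\|_{L^q}\le C(\sqrt{qr_{ij}}+qr_{ij})\quad\text{for all }i,j\text{ and }q\ge1,\tag{B.1}$$

*then $E\operatorname{osc}X\le C'\gamma$.*

Like Han, Luo and Xu (2026), we localize by modifying the likelihood away from the truth. Our modification treats the two halves differently. Let $\omega^a$ be the states of the slots in $E_a$, and let $\mathcal G_a=\{L^a\succeq V/20\}$. Write $[x]$ for the point of $[-1,1]$ nearest to $x$. Define $\psi_e^a$ by $\psi_e^a(0)=0$ and

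$$(\psi_e^a)'(x)=\begin{cases}\sigma'(\theta_e+[x]),&e\in E_a,\\ \sigma'(\theta_e+[x])\exp\{-(|x|-1)_+\},&e\notin E_a.\end{cases}$$

The logarithm of this derivative is 1-Lipschitz. Also $|\psi_e^a(x)|\le3w_e|x|$, and $|\psi^a_e|\le6w_e$ for $e\notin E_a$. For $\tau\in[0,1]$ consider the equation

$$\sum_e\{m_e\psi_e^a(x_e)-\tau\xi_e\}\nabla_e=0,\qquad x\perp\mathbf 1.\tag{B.2}$$

On $\mathcal G_a$, the Jacobian of the left side is a Laplacian that dominates $V/60$ at every $x$. So (B.2) has a unique solution $F^a$, which is continuous in $\tau$. Set $F^a=0$ off $\mathcal G_a$, and let $A^a=E(F^a\mid\omega^a)$.

On $\mathcal G_1\cap\mathcal G_2$, we have $F^1=F^2$ as soon as one of them has oscillation at most one. Likewise, for $\tau=1$ and on $\mathcal G_a$, the vectors $F^a$ and $\hat\theta-\theta$ agree up to a shift as soon as $\operatorname{osc}F^a\le1$ or $\mathcal E\le1$.

**Lemma 4.** *Conditionally on $\omega^a$, the vector $F^a-A^a$ satisfies (B.1), uniformly in $\omega^a$ and $\tau$.*

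Let $\nu$ be the largest number with $L^1\succeq\nu V$, and let $\chi(x)=\min\{1,(2-x)_+\}$. Define

$$W=\chi(4\operatorname{osc}A^1)\,\chi(4-20\nu),\qquad\mathcal I=\{\nu\ge1/5,\ \operatorname{osc}A^1\le1/8\}.$$

The weight $W$ depends only on $\omega^1$ and equals one on $\mathcal I$. It vanishes unless $\nu>1/10$ and $\operatorname{osc}A^1<1/2$. Let $P_W$ have density $W/EW$, and put

$$b=E_WF^1=E_WA^1,\qquad\text{so that }\operatorname{osc}b\le1/2.$$

**Lemma 5.** *Let $\tau=\tau_n$ be such that $EW\ge1/2$. Then $F^1-b$ satisfies (B.1) under $P_W$. Under $P$, both $\operatorname{osc}(F^1-b)$ and $\operatorname{osc}(A^1-b)$ are $O_p(\gamma)$. Moreover,*

$$\sum_j\alpha_j\{\sigma(\theta_{ij}+b_{ij})-\sigma(\theta_{ij})\}=\sum_j\alpha_jw_{ij}g_{ij}\quad\text{for all }i,\tag{B.3}$$

*where $g$ is antisymmetric and*

$$\left|g_{ij}-\tfrac12\tanh(\theta_{ij}/2)\operatorname{Var}_W(F^1_{ij})\right|\le C\delta r_{ij},\qquad\delta=\operatorname{osc}b+\sqrt\rho+P(\mathcal I^c).\tag{B.4}$$

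**Lemma 6.** *Let $b$ be any vector with $\operatorname{osc}b\le1$ that solves (B.3) for an antisymmetric $g$.*

*(a) If $|g_{ij}|\le C_0r_{ij}$ for all $i,j$, then $|b_{ij}|\le CC_0(B+S+d_i^{-1}+d_j^{-1})$.*

*(b) For each $\kappa>0$ there are $\epsilon,c,C>0$, depending only on $\kappa$, with the following property. If $\operatorname{osc}b\le\epsilon$, and $g_{ij}\ge\{\kappa\tanh(\theta_{ij}/2)-\epsilon\}r_{ij}$ whenever $\theta_i\ge\theta_j$, then*

$$\operatorname{osc}(\theta+b)-\operatorname{osc}\theta\ge cB-C\rho.\tag{B.5}$$

**Lemma 7.** *Suppose $\mathcal E\to0$ in probability, and take $\tau=1$. Then $P(\mathcal I)\to1$, $\operatorname{osc}b\to0$, and (2.4) holds. Also $\operatorname{Var}_W(F^1_{ij})\ge cr_{ij}$ for all $i\ne j$.*

**Lemma 8.** *Suppose $\lambda^2/\rho\to\infty$. Let $k$ attain the maximum defining $\lambda$, and put $h=\min(\lambda,1)/(5\sqrt T)$. Let $Q_i$ be the law of the data when $\theta_i$ is increased by $h$, and let $\bar Q$ be the average of $Q_i$ over the $k$ subjects with smallest $d_i$. Then $\|\bar Q-P\|_{\rm TV}\to0$.*

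Lemma 7 is proved in Appendix C, without using Theorem 2.1.

### B.1. Proof of Theorem 2.1

*Step 1: the upper bound in (i).* Assume (2.3). Along any sequence $\tau_n$ with $EW\ge1/2$, Lemma 5 gives $|g_{ij}|\le Cr_{ij}$. Lemma 6(a) then gives $\operatorname{osc}b\le C(B+\rho)\to0$. Hence $\operatorname{osc}A^1\to0$ in probability, and $EW\to1$.

At $\tau=0$ we have $F^1=0$, so $EW\to1$ by Lemma 2. For each $n$ the sample space is finite, so $EW$ is continuous in $\tau$. If $EW<1/2$ at $\tau=1$ for infinitely many $n$, we could choose $\tau_n$ with $EW=1/2$ along a subsequence. This contradicts the previous paragraph.

Thus Lemma 5 applies at $\tau=1$ and gives $\operatorname{osc}F^1=O_p(\gamma+B)$. It follows that the MLE exists with probability tending to one and that $\mathcal E=O_p(\gamma+B)$.

*Step 2: part (ii).* Suppose $\gamma\to0$ and $\mathcal E\to0$ in probability. By Lemma 7, Lemma 5 applies at $\tau=1$ with $\delta\to0$, and the hypotheses of Lemma 6(b) hold for large $n$. So (B.5) holds. Its left side is at most $\operatorname{osc}b\to0$, and therefore $B\to0$.

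*Step 3: the lower bound in (i).* We prove three bounds.

First, apply (2.4) to a pair with $r_{ij}\ge\rho/2$. Convergence to the normal distribution function is uniform, so $\limsup P(\mathcal E\le t\sqrt\rho)\le Ct$ for every $t>0$. Thus $\sqrt\rho=O_p(\mathcal E)$.

Second, (B.5) and Lemma 5 give $\mathcal E\ge cB-O_p(\gamma)$. Thus $B=O_p(\mathcal E)$ if $B/\gamma\to\infty$.

Third, suppose $\lambda^2/\rho\to\infty$, and use the notation of Lemma 8. Put $L=L^1+L^2$, and continue to define $\zeta$, $L$ and $\mathcal E$ relative to $\theta$. Under $Q_i$, the variable $\zeta_i$ has mean at least $hV_{ii}/2$ and variance at most $CV_{ii}$. The variable $L_{ii}$ has mean $V_{ii}$ and variance at most $V_{ii}$. Since $V_{ii}\ge(d_i-1)/4$ and $d_i\ge1/\rho$, we have $\min_ih^2V_{ii}\to\infty$. So $Q_i(\zeta_i\ge hL_{ii}/3>0)\to1$ uniformly in $i$.

When $\mathcal E\le1$, equation (2.1) gives $\zeta_i\le3\mathcal EL_{ii}$. Hence $\bar Q(\mathcal E\ge h/9)\to1$, and Lemma 8 gives $\lambda=O_p(\mathcal E)$ under $P$.

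Every subsequence has a further subsequence on which each of $B/\gamma$ and $\lambda^2/\rho$ either is bounded or tends to infinity. On it, the three bounds give $\gamma+B=O_p(\mathcal E)$. This proves (i).

*Step 4: part (iii).* Suppose first that $\rho$ is bounded away from zero along a subsequence. Choose a pair for which $R=\|\nabla_{ij}\|_*^2$ is bounded away from zero, and let $\phi=V^\dagger\nabla_{ij}/R$. Then $\operatorname{osc}\phi=1$, $\max_l|\phi_l|\le1$ and $\phi^\top V\phi=1/R$.

For $h\le1/2$, the Kullback–Leibler divergence between the laws at $\theta$ and $\theta+h\phi$ is at most $Ch^2/R$. For a small fixed $h$, their total variation distance is therefore at most $1/2$. The two parameters are at distance $h$ in oscillation, so no estimator is uniformly consistent at both.

Otherwise $\rho\to0$, and $\lambda$ is bounded away from zero along a subsequence. So is $h$ in Lemma 8. If $\tilde\theta$ is uniformly consistent at $\theta$, that lemma gives $\bar Q\{\operatorname{osc}(\tilde\theta-\theta)<h/2\}\to1$. Hence $\tilde\theta$ is inconsistent under $Q_i$ for some sequence $i=i_n$. This proves (iii).

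*Step 5: stability.* The function $\log D$ is 1-Lipschitz. Changing each merit by a factor of at most two therefore gives new quantities with $\lambda'\le2\lambda$, $B'\le16B$ and $S'\le C(S+B)$. So (2.3) is preserved, and the equivalence follows from (i)–(iii). $\square$

### B.2. Proof of Lemma 2

The lemma is a sampling statement of the kind in Spielman and Srivastava (2011). To avoid a factor $\log n$, we use the matrix Laplace transform with a matrix in place of the usual scalar parameter. All operators act on $\mathbf 1^\perp$.

*Step 1.* Let $\mathcal D_l$ be the partition of $[0,\rho)$ into $2^l$ equal half-open intervals, and put $z(I)=\sum_{s_i\in I}z_i$. Define a positive definite operator $Q$ by

$$8z^\top Qz=\sum_iz_i^2+\sum_{l\ge1}2^{-l/2}\sum_{I\in\mathcal D_l}z(I)^2.$$

Then $\nabla_e^\top Q\nabla_e\le1$. Put $\Theta=Q^{1/2}VQ^{1/2}$ and $\Lambda_t=2^{t/2}/\rho$ for $t=0,1,\dots$.

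Suppose that $z_i=0$ whenever $d_i<\Lambda_t$, and that $z(I)=0$ for all $I\in\mathcal D_t$. The interval $[0,s)$ is a disjoint union of dyadic intervals, at most one of each level. The one of level $l$, if present, is the left sibling of the interval containing $s$. Levels $l\le t$ contribute nothing to $z([0,s))$. By the Minkowski and Cauchy–Schwarz inequalities,

$$\left(\int_0^\rho z([0,s))^2ds\right)^{1/2}\le\sum_{l>t}\Big(\rho2^{-l}\sum_{I\in\mathcal D_l}z(I)^2\Big)^{1/2}\le C\left(\frac{z^\top Qz}{\Lambda_t}\right)^{1/2}.$$

Lemma 1 now gives $\|z\|_*^2\le Cz^\top Qz/\Lambda_t$.

By the definition of $\lambda$, we imposed at most $N_t=\exp(\lambda^2\Lambda_t)+2^t$ linear constraints. For $t=0$ they hold on all of $\mathbf 1^\perp$. By the min-max principle, $\Theta$ has no eigenvalue below $c\Lambda_0$, and at most $N_t$ eigenvalues below $c\Lambda_t$. Since $\lambda,\rho\to0$,

$$\operatorname{tr}\exp(-\Theta/20)\le\sum_{t\ge0}N_{t+1}\exp(-c\Lambda_t/20)\to0.$$

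*Step 2.* Assign the slots to $E_1,E_2$ by independent fair coins, and put

$$Y_e=1(e\in E_a)\,m_ew_eQ^{1/2}\nabla_e\nabla_e^\top Q^{1/2}.$$

These matrices are independent, with $0\preceq Y_e\preceq I$ and $\sum_eEY_e=\Theta/2$. Since $\exp(-y)\le1-y/2$ on $[0,1]$, we have $\log E\exp(-Y_e)\preceq-EY_e/2$.

For a fixed symmetric matrix $H$ and a random symmetric matrix $X$, Lieb's theorem gives $E\operatorname{tr}\exp(H+X)\le\operatorname{tr}\exp(H+\log E\exp X)$; see Tropp (2012, Corollary 3.3). Applying this slot by slot,

$$P(L^a\not\succeq V/5)\le E\operatorname{tr}\exp\Big(\Theta/5-\sum_eY_e\Big)\le\operatorname{tr}\exp(-\Theta/20)\to0.$$

Fix an outcome of the coins for which the sum of the two failure probabilities is at most its average. $\square$

### B.3. Proof of Lemma 3

This is a standard chaining argument. If $\|Y_k\|_{L^{q_k}}\le t$ with $q_k=3\log(k+1)$, then $P(|Y_k|>yt)\le9(k+1)^{-3}y^{-2}$ for $y\ge3$. Hence $E\max_k|Y_k|\le Ct$.

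In each interval of $\mathcal D_l$ containing some $s_j$, choose a subject with largest $d_j$. Let $j_l(i)$ be the subject chosen in the interval containing $s_i$. Let $l_i\ge0$ be the largest integer with $\rho2^{-l_i}\ge1/d_i$. Join $i$ to the common root $j_0(i)$ through $j_{l_i}(i),j_{l_i-1}(i),\dots$.

The first link has $r\le4/d_i$. Ordering the subjects by $d_i$ shows that the expected maximum of the increments of $X$ over first links is at most $C(\lambda+\lambda^2)$. There are at most $2^l$ links from level $l$ to level $l-1$, and each has $r\le4\rho2^{-l}$. Therefore

$$E\operatorname{osc}X\le C(\lambda+\lambda^2)+C\sum_{l\ge1}\left(\sqrt{l\rho2^{-l}}+l\rho2^{-l}\right)\le C'\gamma.\qquad\square$$

### B.4. Proof of Lemma 4

We bound the fluctuations through the sensitivity of the solution to single edges, as is done in quantitative homogenization (Gloria and Otto (2011)). We work on $\mathcal G_a$ and omit the superscript $a$ from $F$ and $\psi$.

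*Step 1.* Let $\omega,\omega'\in\mathcal G_a$ differ only in slot $e$, with solutions $F,F'$. Let $\bar H$ be the Jacobian of (B.2) for $\omega'$, averaged along the segment from $F$ to $F'$. Subtracting the two equations gives

$$F'-F=J\bar H^\dagger\nabla_e,\qquad J=\tau(\xi_e'-\xi_e)-(m_e'-m_e)\psi_e(F_e).\tag{B.6}$$

Since $\bar H\succeq V/60$, the maximum principle and the symmetry of $\bar H^\dagger$ give

$$|F'_{ij}-F_{ij}|\le C|J|\min(r_{ij},r_e),\qquad(F'-F)^\top\bar H(F'-F)\le CJ^2r_e.\tag{B.7}$$

We always have $|J|\le C(1+|F_e|)$, and $|J|\le C$ if $e\notin E_a$.

*Step 2.* Fix $\omega\in\mathcal G_a$ and $z\perp\mathbf 1$. Let $H=\sum_fH_f\nabla_f\nabla_f^\top$ be the Jacobian at $F$, and put $\phi=H^\dagger z$. For $e\notin E_a$, replace the state of $e$ by two independent copies, with solutions $F',F''$. Write $E'$ for expectation over these copies.

By (B.6) applied to the two copies, $\Delta^e:=F''-F'$ satisfies $\bar H\Delta^e=J_e\nabla_e$, where $E'J_e^2\le Cc_e$. Thus

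$$z^\top\Delta^e-J_e\phi_e=\phi^\top(H-\bar H)\Delta^e.$$

Put $\eta_f=|F'_f-F_f|+|F''_f-F_f|$, which is at most $C\rho$. For $f\ne e$, the Lipschitz property of $\log\psi_f'$ gives $|H_f-\bar H_f|\le CH_f\eta_f$. It also shows that the averaged Jacobians from $F$ to $F'$ and from $F$ to $F''$ have weights comparable to $H_f$. So (B.7) gives $\sum_{f\ne e}H_f\eta_f^2\le C\rho$. The slot $f=e$ contributes at most $C\rho|J_e\phi_e|$. By Cauchy–Schwarz,

$$(z^\top\Delta^e-J_e\phi_e)^2\le C\rho\sum_fH_f\phi_f^2(\Delta_f^e)^2+C\rho^2J_e^2\phi_e^2.$$

Define $\mathcal V(z)=\sum_{e\notin E_a}E'(z^\top\Delta^e)^2$ and $\mathcal V^*=\max_{i\ne j}\mathcal V(\nabla_{ij})$. Both $\phi^\top H\phi$ and $\phi^\top V\phi$ are at most $C\|z\|_*^2$. Summing over $e$ gives

$$\sum_{e\notin E_a}E'(z^\top\Delta^e-J_e\phi_e)^2\le C(\rho\mathcal V^*+\rho^2)\|z\|_*^2.$$

Taking $z=\nabla_{ij}$ yields $\mathcal V^*\le C\rho(1+\rho\mathcal V^*)$. Hence $\mathcal V^*\le C\rho$ for large $n$, and

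$$\mathcal V(z)\le C\|z\|_*^2,\qquad\sum_{e\notin E_a}E'(z^\top\Delta^e-J_e\phi_e)^2\le C\rho^2\|z\|_*^2.\tag{B.8}$$

*Step 3.* We use an inequality of McDiarmid in the form given by Maurer (2012, Theorem 11). Let $Y$ be a bounded function of independent variables, and let $E_e,\operatorname{Var}_e$ act on the $e$th variable only. If $|Y-E_eY|\le t_0$ for all $e$ and $\sum_e\operatorname{Var}_eY\le v$ everywhere, then

$$P(|Y-EY|>t)\le2\exp\{-t^2/(2v+2t_0t/3)\}.$$

Given $\omega^a$, (B.7) and (B.8) show that this applies to $Y=F_{ij}$ with $t_0,v\le Cr_{ij}$. Integrating the tail proves (B.1). $\square$

### B.5. Proof of Lemma 5

*Step 1: moments.* Fix $\omega^1$ with $W>0$. By Lemmas 2–4, the event $\mathcal G_2\cap\{\operatorname{osc}F^1\le1\}$ has conditional probability $1-o(1)$, uniformly in $\omega^1$. On this event $F^1=F^2$.

Let $\mu$ be a median of $A^2_{ij}$. By independence, $|A^1_{ij}-\mu|\le|A^1_{ij}-A^2_{ij}|$ with conditional probability at least $1/2$. So, with conditional probability at least $1/4$,

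$$|A^1_{ij}-\mu|\le|F^1_{ij}-A^1_{ij}|+|F^2_{ij}-A^2_{ij}|.$$

It follows that

$$E\,W|A^1_{ij}-\mu|^q\le4E\left(|F^1_{ij}-A^1_{ij}|+|F^2_{ij}-A^2_{ij}|\right)^q.$$

Since $P_W\le2P$, Lemma 4 bounds the $L^q(P_W)$ norm of $F^1_{ij}-\mu$ as in (B.1). Centering at the mean $b_{ij}$ at most doubles this bound.

*Step 2: removing the weight.* By Lemma 3, $\operatorname{osc}(F^1-b)=O_p(\gamma)$ under $P_W$. Step 1 and Lemma 4 then give $\operatorname{osc}(A^2-b)=O_p(\gamma)$ under $P_W$. But $A^2$ is independent of $W$, so the same holds under $P$.

Hence $\operatorname{osc}(F^2-b)=O_p(\gamma)$ under $P$. As $\operatorname{osc}b\le1/2$, we get $P(F^1=F^2)\to1$. The claims for $F^1$ and $A^1$ follow.

*Step 3: decoupling one slot.* Write $F=F^1$, $\psi_e=\psi^1_e$ and $U=W\psi_e(F_e)$. We claim that, uniformly in $e$,

$$E[W\{m_e\psi_e(F_e)-\tau\xi_e\}]-\pi_eEU=O(\delta c_er_e).\tag{B.9}$$

Let the superscripts $0,+,-$ indicate that slot $e$ is set to unplayed, won by its first subject, or won by its second subject. With $p=\sigma(\theta_e)$, the left side of (B.9) equals

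$$\pi_e(1-\pi_e)E[pU^++(1-p)U^--U^0]-\tau c_eE[W^+-W^-].\tag{B.10}$$

Only the event $\mathcal N=\{\max(W^0,W^+,W^-)>0\}$ contributes, and it depends only on $\omega^1$.

Changing slot $e$ changes $\nu$ by at most $Cr_e$. On $\mathcal N$, all three configurations therefore lie in $\mathcal G_1$. Apply (B.7), starting from a configuration with positive weight, and then Lemma 4. On $\mathcal N$ this gives, for all states $y,y'$,

$$E(|F_e^y|\mid\omega^1)\le C,\qquad E\{\operatorname{osc}(F^y-F^{y'})\mid\omega^1\}\le Cr_e.$$

If $e\in E_2$, the three weights coincide. If $e\in E_1$, the second bound shows that $\operatorname{osc}A^1$ changes by at most $Cr_e$. In particular, all three weights equal one on $\mathcal I$. In both cases,

$$|W^y-W^{y'}|\le Cr_e1_{\mathcal I^c}.$$

We may thus replace $W^\pm$ by $W^0$ in (B.10), at a cost of $O(c_er_eP(\mathcal I^c))$.

Next, (B.6) gives

$$\psi_e(F_e^\pm)-\psi_e(F_e^0)=\{\tau\xi_e^\pm-\psi_e(F_e^0)\}\,R^\pm,\qquad R^\pm=\bar H_e^\pm\,\nabla_e^\top(\bar H^\pm)^\dagger\nabla_e.$$

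Here $\xi_e^+=1-p$, $\xi_e^-=-p$, and $\bar H_e^\pm$ is the weight of slot $e$ in the averaged Jacobian $\bar H^\pm$. Note that $R^\pm\le Cw_er_e$.

Reversing an outcome has $|J|\le1$, so $\operatorname{osc}(F^+-F^-)\le C\rho$. All weights of $\bar H^+$ and $\bar H^-$ therefore agree within a factor $1+C\rho$, and so do $R^+$ and $R^-$. Since $p\xi_e^++(1-p)\xi_e^-=0$,

$$|p\psi_e(F_e^+)+(1-p)\psi_e(F_e^-)-\psi_e(F_e^0)|\le Cw_er_e(\rho+|F_e^0|).$$

Finally, $E[W^0|F_e^0|]\le E[W|F_e|]+Cr_e\le\operatorname{osc}b+C\sqrt\rho$ by Step 1. This proves (B.9).

*Step 4: the equation for $b$.* The function $\psi_e$ equals $\sigma(\theta_e+\cdot)-\sigma(\theta_e)$ on $[-1,1]$ and satisfies $|\psi_e(x)|\le3w_e|x|$. Since $|b_e|\le1/2$, its second-order Taylor remainder at $b_e$ is at most $Cw_e|x-b_e|^3$ for all real $x$. Using Step 1 and $\sigma''(x)=-\sigma'(x)\tanh(x/2)$, we obtain

$$E_W\psi_e(F_e)=\sigma(\theta_e+b_e)-\sigma(\theta_e)-\tfrac12w_e\tanh(\theta_e/2)\operatorname{Var}_W(F_e)+O(\delta w_er_e).$$

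Take the $P_W$-expectation of (B.2) at $x=F$, and insert (B.9) and this expansion. Average the error terms over the $T$ slots of each pair, and divide coordinate $i$ by $T\alpha_i$. The result is (B.3) with (B.4). $\square$

### B.6. Proof of Lemma 6

*Step 1: unit currents.* Let $\tilde L$ be a Laplacian with weights $k_{ij}/12\le\tilde c_{ij}\le12k_{ij}$, including loops. Let $\tilde L\phi=\nabla_{i_1i_0}$. Put $P_x(j)=\alpha_je^{-|x-\theta_j|}/D(x)$, and let $\mu_x$ be a median of $\phi$ under the probability $P_x$. Deviations of a voltage from its median are also estimated through level sets in Han, Luo and Xu (2026, Lemma 2). Here the median is local and one level set suffices.

Sum the coordinates of $\tilde L\phi$ over $\{\phi>\mu_x\}$, and use $k_{ij}\ge D(x)^2P_x(i)P_x(j)$. This gives

$$1\ge\sum_{\phi_i>\mu_x\ge\phi_j}\tilde c_{ij}\phi_{ij}\ge\frac{D(x)^2}{24}\sum_iP_x(i)(\phi_i-\mu_x)_+.$$

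The same argument applies to $-\phi$. Hence

$$\sum_jP_x(j)|\phi_j-\mu_x|\le CD(x)^{-2}.\tag{B.11}$$

For $i\ne i_0,i_1$, the value $\phi_i$ is an average of the $\phi_j$ with weights at most $CP_{\theta_i}(j)$. So $|\phi_i-\mu_{\theta_i}|\le CD(\theta_i)^{-2}$, and

$$\sum_jk_{ij}|\phi_{ij}|\le C\alpha_i/D(\theta_i).$$

For $i=i_0,i_1$ this sum is at most $C$, by the maximum principle.

If $\theta_i\le x\le\theta_j$, then $k_{ij}=D(x)^2P_x(i)P_x(j)$. Thus (B.11) gives $\sum_{\theta_i<x<\theta_j}k_{ij}|\phi_{ij}|\le C$. Integrating this against $D(x)^{-2}dx$ and adding the previous bounds, we find

$$\sum_{i<j}k_{ij}|\phi_{ij}|r_{ij}\le C\left(\sum_i\frac{\alpha_i}{d_iD(\theta_i)}+S+\frac1{d_{i_0}}+\frac1{d_{i_1}}\right).\tag{B.12}$$

The first sum on the right equals $B$.

*Step 2: part (a).* Take $\tilde c_{ij}=\alpha_i\alpha_j\int_0^1\sigma'(\theta_{ij}+tb_{ij})\,dt$. By (B.3),

$$b_{i_1}-b_{i_0}=\phi^\top\tilde Lb=\sum_{i<j}\alpha_i\alpha_jw_{ij}g_{ij}\phi_{ij}.$$

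Now apply (B.12).

*Step 3: rearrangement.* For (b), shift $b$ so that $0\le b_i\le\epsilon\le1$, and put $\beta=\theta+b$. Order the subjects by $\theta$ and represent them by consecutive intervals of lengths $\alpha_i$. Vectors then become step functions. Let $\beta^*$ be the nondecreasing rearrangement of $\beta$. Rearrangement preserves inequalities, so $\theta\le\beta^*\le\theta+\epsilon$.

Cut the intervals at the jumps of $\beta^*$, and from now on let indices refer to the pieces, in order. A piece has activity equal to its length and inherits $\theta,\beta,d,s$ and $g$ from its subject. In particular $g=0$ between pieces of one subject. The function $D$, equation (B.3), the hypothesis on $g$ and the identity $\sum_i\alpha_i/\{d_iD(\theta_i)\}=B$ are preserved. The proof of (B.12) did not use the values of the $d_i$, so (B.12) remains valid.

Put $u_i^*=e^{\beta_i^*}$ and $y_i=u_i^*/u_i\in[1,e^\epsilon]$. Then

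$$\sigma(\beta^*_{ij})-\sigma(\theta_{ij})=K_{ij}y_{ij},\qquad K_{ij}=\frac{u_iu_j}{(u_i+u_j)(u_i^*+u_j^*)}\in[e^{-\epsilon}w_{ij},w_{ij}].$$

Apply Step 1 with $\tilde c_{ij}=\alpha_i\alpha_jK_{ij}$, with $i_0$ the first piece and $i_1$ the last.

The voltage $\phi$ is nondecreasing, by a total positivity argument (Karlin (1968)). For $i>j$, the ratio $K_{il}/K_{jl}$ is nondecreasing in $l$. So the stochastic matrix $\tilde P_{il}\propto\alpha_lK_{il}$ preserves nondecreasing vectors. Start from the indicator of $i_1$ and apply $\tilde P$ repeatedly, resetting the two end values to $0$ and $1$ each time. The iterates are nondecreasing and converge to $(\phi-\phi_{i_0})/\phi_{i_1i_0}$.

The function $G(x)=\sum_j\alpha_j\sigma(x-\beta_j)=\sum_j\alpha_j\sigma(x-\beta_j^*)$ is increasing. So $G(\beta^*)$ is the nondecreasing rearrangement of $G(\beta)$. The Hardy–Littlewood inequality gives $\sum_i\alpha_i\phi_iG(\beta_i^*)\ge\sum_i\alpha_i\phi_iG(\beta_i)$. Together with (B.3), this yields

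$$y_{i_1}-y_{i_0}=\phi^\top\tilde Ly\ge\sum_{i>j}\alpha_i\alpha_jw_{ij}g_{ij}\phi_{ij}.$$

All $\phi_{ij}$ in this sum are nonnegative. For any $\eta\in(0,1]$, the hypothesis on $g$ and (B.12) give

$$y_{i_1}-y_{i_0}\ge\frac\kappa4\tanh(\eta/2)\sum_i\frac1{d_i}\sum_{j:|\theta_{ij}|>\eta}k_{ij}|\phi_{ij}|-C\epsilon(B+\rho).\tag{B.13}$$

*Step 4: part (b).* Let $x=\theta_i$ be at distance more than $\eta$ from both ends of the range of $\theta$. One unit of current crosses the cut after piece $i$, so

$$1\le\sum_{l\le i<j}k_{lj}(\phi_{ji}+\phi_{il})\le D(x)^2\sum_jP_x(j)|\phi_{ij}|.$$

If $|\theta_{ij}|\le\eta$, neither $i$ nor $j$ is a terminal. Rows $i$ and $j$ of $\tilde P$ agree within a factor $e^{2(\eta+\epsilon)}$, so (B.11) gives

$$|\phi_{ij}|=\Big|\sum_l(\tilde P_{il}-\tilde P_{jl})(\phi_l-\mu_x)\Big|\le C(\eta+\epsilon)D(x)^{-2}.$$

Fix $\eta$ so small that the right side is at most $D(x)^{-2}/2$ whenever $\epsilon\le\eta$. The inner sum in (B.13) is then at least $\alpha_i/\{2D(\theta_i)\}$.

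The pieces within $\eta$ of one end satisfy $\sum\alpha_i/D(\theta_i)\le3$. So the pieces we have omitted contribute at most $6\rho$ to $B$. Taking $\epsilon$ small in terms of $\kappa$ gives $y_{i_1}-y_{i_0}\ge cB-C\rho$. Finally, $\log y_{i_1}-\log y_{i_0}=\operatorname{osc}\beta-\operatorname{osc}\theta$ and $1\le y_i\le3$. The mean value theorem gives (B.5). $\square$

### B.7. Proof of Lemma 8

Let $Z_i=dQ_i/dP$. A slot $e$ at subject $i$ contributes to $EZ_i^2$ the factor

$$1+\pi_e\{\sigma(\theta_e\pm h)-\sigma(\theta_e)\}^2/w_e\le1+9h^2c_e.$$

For the $k$ chosen subjects, therefore, $EZ_i^2\le\exp(9Th^2d_{(k)})\le\sqrt{k+1}$.

For $i\ne j$, only the slots of the pair $\{i,j\}$ affect $EZ_iZ_j$. The two alternatives move their winning probability in opposite directions, so $EZ_iZ_j\le1$. Thus $\chi^2(\bar Q\,\|\,P)\le\sqrt{k+1}/k$. This tends to zero because $\log(k+1)=\lambda^2d_{(k)}\ge\lambda^2/\rho\to\infty$. $\square$

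### B.8. Proofs of Corollaries 1 and 2

For Corollary 1, let $x$ be in the range of $\theta$, at distance $t$ from the nearer end. At least half of the $\theta_j$ lie weakly on one side of $x$, so $N(x)\ge ne^t/(2M)$. This gives $\lambda^2\le CM\log n/(np)$ and $S\le CM^2/(n^2p)$.

The subjects in any unit interval satisfy $\sum1/N(\theta_i)\le3$. Summing over unit intervals from each end gives $B\le CM/(np)$. Since $M\le n$ eventually,

$$B+S\le CM/(np).\tag{B.14}$$

Theorem 2.1(i) now applies.

For Corollary 2, constants may depend on the bound for $M$. On the range of $\theta$ we have $D\asymp\sum_j\alpha_j\ge n\min_j\alpha_j$. Hence $B+S\le Cn(\sum_j\alpha_j)^{-2}\le C/d_{(1)}\le C\lambda^2$, and Theorem 2.1 applies. $\square$

## Appendix C: Proof of asymptotic normality

**Proof of Lemma 7.** With probability tending to one, $F^1=F^2$ and both equal $\hat\theta-\theta$ up to a shift. By Lemmas 3 and 4, $\operatorname{osc}A^1\to0$ in probability. Hence $P(\mathcal I)\to1$, and Lemma 5 applies. Bounded convergence gives $\operatorname{osc}b\le E_W\operatorname{osc}A^1\to0$.

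*Step 1.* Let $\|z\|_*=1$, $\bar\phi=V^\dagger z$ and $\|x\|_V^2=x^\top Vx$. On $\mathcal G_a$, let $\phi=H^\dagger z$ as in Section B.4, so that $\|\phi\|_V\le C$. We show that $\|\phi-\bar\phi\|_V\to0$ in probability.

The weights of $H$ and of $L=L^1+L^2$ agree within a factor $\exp(\operatorname{osc}F^a)$, and $L\succeq V/20$. So $\|\phi-L^\dagger z\|_V=o_p(1)$. Also $\|L^\dagger z-\bar\phi\|_V\le20\|(L-V)\bar\phi\|_*$. By independence of the slots,

$$E\|(L-V)\bar\phi\|_*^2\le\sum_e\pi_ew_e^2\bar\phi_e^2\|\nabla_e\|_*^2\le C\rho\to0.$$

*Step 2.* Put $G^a=z^\top F^a-\bar\phi^\top\zeta$. For $e\notin E_a$, the difference of $G^a$ between the two copies of slot $e$ in Section B.4 is

$$(z^\top\Delta^e-J_e\phi_e)+J_e(\phi_e-\bar\phi_e)-(m_e''-m_e')\psi_e^a(F_e')\bar\phi_e.$$

Here $|\psi_e^a(F'_e)|\le Cw_e\{\min(1,\operatorname{osc}F^a)+\rho\}$. The Efron–Stein inequality and (B.8) give

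$$E[1_{\mathcal G_a}\operatorname{Var}(G^a\mid\omega^a)]\le CE\left[1_{\mathcal G_a}\left\{\rho^2+\|\phi-\bar\phi\|_V^2+\min(1,\operatorname{osc}F^a)^2\right\}\right].$$

The right side tends to zero by bounded convergence. Thus $G^a-E(G^a\mid\omega^a)=o_p(1)$.

Since $P(G^1=G^2)\to1$, the independent variables $E(G^1\mid\omega^1)$ and $E(G^2\mid\omega^2)$ differ by $o_p(1)$. The first therefore differs by $o_p(1)$ from a median $\mu_n$ of the second. So $G^1=\mu_n+o_p(1)$.

*Step 3.* We identify $\mu_n$. By (B.8) and Efron–Stein, $\operatorname{Var}(z^\top F^a\mid\omega^a)\le C$. Step 1 of Section B.5, with $q=2$ and $z$ in place of $\nabla_{ij}$, gives $\operatorname{Var}_W(z^\top F^1)\le C$. Hence $G^1-z^\top b$ is bounded in $L^2(P_W)$. Its $P_W$-mean is $-E_W\bar\phi^\top\zeta$, which tends to zero because $W\to1$ in $L^2$. By uniform integrability, $\mu_n-z^\top b\to0$. We conclude that

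$$z^\top(F^1-b)=\sum_e\bar\phi_e\xi_e+o_p(1).$$

The summands are independent and centered, with total variance one. They are bounded by $\max_e\|\nabla_e\|_*\le C\sqrt\rho\to0$. Lindeberg's theorem proves (2.4).

The same limit holds under $P_W$, so $\liminf\operatorname{Var}_W(z^\top F^1)\ge1$ by Fatou's lemma. Apply this to $z=\nabla_{ij}/\|\nabla_{ij}\|_*$ for the pair that minimizes this variance. This gives the last assertion. $\square$

**Proof of Theorem 2.2.** Take the vector $b$ defined at $\tau=1$. By Theorem 2.1(i), Lemmas 5 and 7 apply. They give the bound on $\operatorname{osc}(\hat\theta-\theta-b)$ and (2.4). The two inequalities in (2.5) follow from Lemma 6(a) and from Step 2 of Section B.1. $\square$

**Proof of Corollary 3.** Condition (2.3) holds by Section B.8. Since $d_i\le np$, we have $\|\nabla_{ij}\|_*^2\ge c(d_i^{-1}+d_j^{-1})\ge c/(np)$. By (2.5) and (B.14),

$$\frac{|b_{ij}|}{\|\nabla_{ij}\|_*}\le C\left(\frac M{\sqrt{np}}+\sqrt\rho\right)\to0.\qquad\square$$

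## References

Bong, H. and Rinaldo, A. (2022). Generalized results for the existence and consistency of the MLE in the Bradley–Terry–Luce model. *Proc. Mach. Learn. Res.* **162** 2160–2177.

Bradley, R. A. and Terry, M. E. (1952). Rank analysis of incomplete block designs. I. The method of paired comparisons. *Biometrika* **39** 324–345.

Chen, P., Gao, C. and Zhang, A. Y. (2022a). Partial recovery for top-$k$ ranking: Optimality of MLE and suboptimality of the spectral method. *Ann. Statist.* **50** 1618–1652.

Chen, P., Gao, C. and Zhang, A. Y. (2022b). Optimal full ranking from pairwise comparisons. *Ann. Statist.* **50** 1775–1805.

Chen, Y. (2023). Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821.

Chen, Y., Fan, J., Ma, C. and Wang, K. (2019). Spectral method and regularized MLE are both optimal for top-$K$ ranking. *Ann. Statist.* **47** 2204–2235.

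Ford, L. R. Jr. (1957). Solution of a ranking problem from binary comparisons. *Amer. Math. Monthly* **64** 28–33.

Gao, C., Shen, Y. and Zhang, A. Y. (2023). Uncertainty quantification in the Bradley–Terry–Luce model. *Inf. Inference* **12** 1073–1140.

Gloria, A. and Otto, F. (2011). An optimal variance estimate in stochastic homogenization of discrete elliptic equations. *Ann. Probab.* **39** 779–856.

Han, R., Luo, Y. and Xu, Y. (2026). Bradley–Terry model under general comparison graphs. arXiv:2610.06237.

Han, R., Ye, R., Tan, C. and Chen, K. (2020). Asymptotic theory of sparse Bradley–Terry model. *Ann. Appl. Probab.* **30** 2491–2515.

Karlin, S. (1968). *Total Positivity, Vol. I*. Stanford Univ. Press, Stanford.

Maurer, A. (2012). Thermodynamics and concentration. *Bernoulli* **18** 434–454.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16** 1–32.

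Simons, G. and Yao, Y.-C. (1999). Asymptotics when the number of parameters tends to infinity in the Bradley–Terry model for paired comparisons. *Ann. Statist.* **27** 1041–1060.

Spielman, D. A. and Srivastava, N. (2011). Graph sparsification by effective resistances. *SIAM J. Comput.* **40** 1913–1926.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

Yang, Y. and Ma, C. (2026). Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.
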